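# A Short Pathwise Proof of the Central Limit Theorem for Asynchronous Q-Learning with Adaptive Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the central limit theorem stated by Shi, Jiang, Zhou, Peng and Dong for asynchronous Q-learning with adaptive step sizes. We remove the asynchrony by one change of variables that tends to the identity along almost every sample path. Consistency, the limiting covariance, the Lindeberg condition and the remainder estimate then follow from a single scalar inequality. Apart from textbook facts on martingales and matrices, everything is proved here. Since no moment of the iterates is estimated, the theorem holds under weaker hypotheses. The step-size weights may converge at any rate, the initial table needs no moments, and the admissible range for harmonic step sizes doubles.

## 1 Introduction

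Reinforcement learning (RL) agents often learn from a single trajectory, so their exploration policy determines how accurately each action is evaluated. For Q-learning, a central limit theorem (CLT) makes this dependence explicit. Shi et al. [2025b] state such a theorem for step sizes that adapt to the data, and they use its covariance to design exploration policies; see also Shi et al. [2025a]. Three features complicate the analysis: the update is not smooth, only one entry changes at each step, and the step sizes are random.

The route indicated by Shi et al. [2025b], who defer the proof, is the ordinary differential equation (ODE) method of Borkar et al. [2024]. That method compares the iterates with a mean flow over time blocks, proves fourth-moment bounds, and passes through an Ornstein–Uhlenbeck limit. Accordingly, Shi et al. assume an eighth moment for the initial table and blockwise moment bounds of growing order for the inverse weights. Other CLTs for Markovian stochastic approximation need only local smoothness, but take convergence as an input and rely on localization [Fort, 2015, Wang and Zhang, 2026]. Recent quantitative work treats deterministic step sizes. Zhang and Xie [2026] obtain Gaussian approximation rates for the last iterate, assuming moment bounds on the normalized error. Rubtsov et al. [2026] prove moment bounds for Q-learning with bounded rewards, together with Gaussian approximation rates for the averaged iterate.

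We prove the theorem without time blocks, stopping times, an ODE, an iterate-dependent Poisson equation, or moment bounds for the iterates. Once the greedy actions are correct, the error obeys an exactly linear recursion. Its random coefficient equals a deterministic matrix plus the increment of a vanishing sequence $H_t$, up to a negligible term. Multiplying the error by $I-H_t$ cancels that increment. We then compare the result, path by path, with an explicit martingale sum. The argument gives no rate of Gaussian approximation.

The ingredients have classical sources. Closest in method is Fabian [1968], whose CLT allows random drift matrices that converge almost surely. Here they do not converge, because the active row keeps changing. Our change of variables repairs this, and Steps 3 and 4 below prove the variant of Fabian's theorem that we need, by the usual split into a martingale array and a remainder. Near-identity transformations come from asymptotic integration [Harris and Lutz, 1974, Benzaid and Lutz, 1987] and are related to the perturbed-state method [Kushner and Yin, 2003]. Pathwise conditions on normalized partial sums appear in the almost sure theory of linear recursions [Kouritzin and Sadeghi, 2015]. Our consistency proof condenses the maximum-norm argument of Tsitsiklis [1994] and Jaakkola et al. [1994]. The contribution is to combine these ideas so that almost sure information about the weights and iterates is enough.

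## 2 Methodology

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$ and discount factor $\gamma\in(0,1)$. Write $x=(s,a)$ for a state-action pair, $D$ for the number of pairs, and $e_x\in\mathbb R^D$ for the unit vector at $x$. The reward at $x$ has a fixed law with mean $R(x)$ and finite variance $\sigma^2(x)$, and the next state has law $P_x$. The optimal values satisfy

$$Q^*(x)=R(x)+\gamma\sum_{s'}P_x(s')V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a)=Q^*(s,a^*(s)).$$

The agent follows a stationary exploration policy $\pi$. The pairs $x_t=(s_t,a_t)$ form a Markov chain with transition matrix $P^\pi$ and stationary distribution $\lambda$. Let $\mathcal F_t$ be the history up to and including $x_t$, with the initial table $Q_0$ measurable for $\mathcal F_0$. Given $\mathcal F_t$, the reward $r_t$ and the state $s_{t+1}$ are drawn independently from their laws at $x_t$. The update is

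$$Q_{t+1}=Q_t+\frac{p_t}{w_t(x_t)}\Big(r_t+\gamma\max_aQ_t(s_{t+1},a)-Q_t(x_t)\Big)e_{x_t},\qquad p_t=\frac{k^\rho}{(t+k)^\rho},$$

where $k>0$, $1/2<\rho\le1$, and the positive random weights $w_t(x)$ converge to $w^*(x)$.

Let $W_t$, $W^*$, $\Lambda$, $\Sigma_R$ and $\Sigma_T$ be the diagonal matrices with entries $w_t(x)$, $w^*(x)$, $\lambda(x)$, $\sigma^2(x)$ and $\operatorname{Var}_{s'\sim P_x}V^*(s')$. Let $P^*$ be the transition matrix of the pairs under the policy $a^*$.

**Theorem 1 (CLT).** *Under Assumptions 1, 2 and 3, $Q_t\to Q^*$ almost surely for any $\mathbb R^D$-valued initial table $Q_0$. Suppose further that one of the following holds:*

1. *$1/2<\rho<1$ and $\alpha=0$; or*
2. *$\rho=1$ and $\alpha=1/k<2(1-\gamma)\min_x\lambda(x)/w^*(x)$.*

*Then $p_{t-1}^{-1/2}(Q_t-Q^*)\xrightarrow{w}N(0,\Sigma_Q)$, where $\Sigma_Q$ is the unique solution of*

$$A\Sigma_Q+\Sigma_QA^\top+B=0,\tag{1}$$

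*with $A=\frac\alpha2I+(W^*)^{-1}\Lambda(\gamma P^*-I)$ and $B=(W^*)^{-2}\Lambda(\Sigma_R+\gamma^2\Sigma_T)$.*

The assumptions are listed in Appendix A. They require unique optimal actions, an irreducible chain, and non-anticipating weights that converge almost surely. Theorem 1 contains Theorem 1 of Shi et al. [2025b]. Their statement additionally requires aperiodicity, an eighth moment for $Q_0$ and two quantitative conditions on the weights, and it has condition 2 without the factor 2.

We use the convergence of $L^2$-bounded martingales, Kronecker's lemma, and the following martingale CLT, which is Corollary 3.1 of Hall and Heyde [1980] combined with the Cramér–Wold device. For each $t$, let $X_{t,j}$, $j<t$, be square-integrable $\mathcal F_{j+1}$-measurable vectors with $\mathbb E[X_{t,j}\mid\mathcal F_j]=0$. Suppose that, for a deterministic matrix $\Sigma$ and every $\epsilon>0$,

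$$\sum_j\mathbb E[X_{t,j}X_{t,j}^\top\mid\mathcal F_j]\xrightarrow{\mathbb P}\Sigma,\qquad\sum_j\mathbb E\big[\|X_{t,j}\|^2;\ \|X_{t,j}\|>\epsilon\big]\to0.\tag{2}$$

Then $\sum_jX_{t,j}\xrightarrow{w}N(0,\Sigma)$. The matrix $\Sigma$ may be singular.

## 3 Pathwise Proof of the CLT

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm. The symbols $o$ and $O$ and the phrase "for large $t$" refer to almost every sample path, with constants and thresholds that may depend on the path. We never take the expectation of a random $o$ or $O$ term. Fix a constant $K>\max_x1/w^*(x)$ and put $M_t=I+p_tA$.

We use three short lemmas, stated and proved in Appendix B.

- Lemma 1 turns $y_{t+1}\le(1-b_t)y_t+b_t\eta_t$ into $\limsup y_t\le\limsup\eta_t$, when $b_t\in[0,1]$ and $\sum b_t=\infty$.
- Lemma 2 gives deterministic $c>0$ and $t_0$ with $\|M_t\|\le1-2cp_t$ for $t\ge t_0$.
- Lemma 3 gives, for any function $f$ of a transition with stationary mean $\bar f$, an adapted sequence $H_t\to0$ with $p_tf(x_t,s_{t+1})=p_t\bar f+H_{t+1}-H_t+o(p_t)$.

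**Step 1: Consistency.** Put $\Delta_t=Q_t-Q^*$ and $b_t(x)=p_t\mathbf 1\{x_t=x\}/w_t(x)$, and define

$$\xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(x_t),\qquad\delta_t=\max_aQ_t(s_{t+1},a)-V^*(s_{t+1}).$$

Then $|\delta_t|\le\|\Delta_t\|$. Also $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]=\nu(x_t)$, where $\nu$ is the diagonal of $\Sigma_R+\gamma^2\Sigma_T$. The update reads

$$\Delta_{t+1}(x)=(1-b_t(x))\Delta_t(x)+b_t(x)(\gamma\delta_t+\xi_t).\tag{3}$$

Lemma 3, applied to the indicator of $x$, gives $\sum_tp_t\mathbf 1\{x_t=x\}=\infty$, and hence $\sum_tb_t(x)=\infty$. For large $t$ we have $b_t(x)\le Kp_t\le1$. The series $\sum_tb_t(x)\xi_t$ therefore converges, since it differs in finitely many terms from the $L^2$-bounded martingale series $\sum_t\min\{b_t(x),Kp_t\}\xi_t$.

Let $\zeta_t(x)=\sum_{j\ge t}b_j(x)\xi_j$, which tends to zero, and let $y_t=\Delta_t+\zeta_t$. By (3), $y_{t+1}(x)=(1-b_t(x))y_t(x)+b_t(x)(\gamma\delta_t+\zeta_t(x))$. Thus, for large $t$,

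$$|y_{t+1}(x)|\le(1-b_t(x))|y_t(x)|+b_t(x)\big(\gamma\|y_t\|+2\|\zeta_t\|\big).$$

Once $2\|\zeta_t\|\le1-\gamma$, the sequence $\max\{\|y_t\|,1\}$ is nonincreasing, so $\ell=\limsup\|y_t\|$ is finite. Lemma 1 in each coordinate gives $\ell\le\gamma\ell$. Hence $\ell=0$ and $Q_t\to Q^*$.

**Step 2: Change of variables.** From now on, assume condition 1 or 2. By Step 1 and Assumption 1, $\delta_t=\Delta_t(s_{t+1},a^*(s_{t+1}))$ for large $t$. Then (3) becomes

$$\Delta_{t+1}=\big(I+p_tW_t^{-1}J(x_t,s_{t+1})\big)\Delta_t+p_tW_t^{-1}e_{x_t}\xi_t,\qquad J(x,s')=e_x\big(\gamma e_{(s',a^*(s'))}-e_x\big)^\top.$$

The function $f=\frac\alpha2I+(W^*)^{-1}J$ has stationary mean $A$. Let $H_t$ be the sequence that Lemma 3 assigns to it, so that $H_t\to0$ and $H_{t+1}-H_t=O(p_t)$. We have $W_t^{-1}\to(W^*)^{-1}$ and $\sqrt{p_{t-1}/p_t}=1+\frac\alpha2p_t+o(p_t)$. The normalized error $u_t=\Delta_t/\sqrt{p_{t-1}}$ therefore satisfies, for large $t$,

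$$u_{t+1}=\big(M_t+H_{t+1}-H_t+o(p_t)\big)u_t+\sqrt{p_t}\,W_t^{-1}e_{x_t}\xi_t.\tag{4}$$

The increment of $H_t$ is removed by the identity

$$(I-H_{t+1})(M_t+H_{t+1}-H_t)-M_t(I-H_t)=p_t(AH_t-H_{t+1}A)-H_{t+1}(H_{t+1}-H_t),\tag{5}$$

whose right side is $o(p_t)$.

Set $v_t=(I-H_t)u_t$, so that $\|u_t\|\le2\|v_t\|$ for large $t$. Let $g_t=(I-H_t)W_t^{-1}e_{x_t}$ if this vector has norm at most $K$, and let $g_t=0$ otherwise. The second case occurs only finitely often. Thus $g_t$ is $\mathcal F_t$-measurable, $\|g_t\|\le K$, and $g_t=e_{x_t}/w^*(x_t)+o(1)$.

Multiply (4) by $I-H_{t+1}$ and use (5). Replacing $H_{t+1}$ by $H_t$ in the noise term costs $O(p_t^{3/2})|\xi_t|$. For large $t$ we obtain

$$\big\|v_{t+1}-M_tv_t-\sqrt{p_t}\,g_t\xi_t\big\|\le o(p_t)\big(\|v_t\|+|\xi_t|\big).\tag{6}$$

**Step 3: The Gaussian term.** Define $z_{t_0}=0$ and $z_{t+1}=M_tz_t+\sqrt{p_t}\,g_t\xi_t$. Then

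$$z_t=\sum_{j=t_0}^{t-1}X_{t,j},\qquad X_{t,j}=M_{t-1}\cdots M_{j+1}\sqrt{p_j}\,g_j\xi_j.$$

The summands are martingale differences, because the matrices $M_t$ are deterministic. We check the two conditions in (2).

The first sum in (2), which we call $C_t$, satisfies $C_{t+1}=M_tC_tM_t^\top+p_t\nu(x_t)g_tg_t^\top$. The function $\nu(x)e_xe_x^\top/w^*(x)^2$ has stationary mean $B$. Lemma 3 therefore provides $H_t'\to0$ with

$$p_t\nu(x_t)g_tg_t^\top=p_tB+H'_{t+1}-H'_t+o(p_t).$$

Moreover, $M_t\Sigma_QM_t^\top=\Sigma_Q-p_tB+O(p_t^2)$ by (1), and $M_tH_t'M_t^\top=H_t'+o(p_t)$. Hence $U_t=C_t-\Sigma_Q-H_t'$ satisfies

$$U_{t+1}=M_tU_tM_t^\top+o(p_t).$$

The map $U\mapsto M_tUM_t^\top$ multiplies the largest absolute entry by at most $\|M_t\|^2\le1-cp_t$. Lemma 1 gives $U_t\to0$, so $C_t\to\Sigma_Q$ almost surely.

Call the second sum in (2) $L_t(\epsilon)$, and allow $\epsilon=0$. For $j<t$ we have $\|X_{t+1,j}\|^2\le(1-cp_t)\|X_{t,j}\|^2$, so

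$$L_{t+1}(\epsilon)\le(1-cp_t)L_t(\epsilon)+p_tK^2\,\mathbb E\big[\xi_t^2;\ K\sqrt{p_t}\,|\xi_t|>\epsilon\big].$$

The law of $\xi_t$ is a mixture of $D$ fixed laws with finite second moments. The last expectation is therefore bounded, and it tends to zero if $\epsilon>0$. By Lemma 1, $L_t(0)$ is bounded and $L_t(\epsilon)\to0$ for $\epsilon>0$. The martingale CLT and the orthogonality of martingale differences now give

$$z_t\xrightarrow{w}N(0,\Sigma_Q),\qquad\sup_t\mathbb E\|z_t\|^2\le D\sup_tL_t(0)<\infty.\tag{7}$$

**Step 4: The remainder.** Let $d_t=\|v_t-z_t\|$ and fix $\theta>0$. By (6) and Lemma 2, for large $t$,

$$\begin{aligned}d_{t+1}&\le(1-2cp_t)d_t+o(p_t)\big(d_t+\|z_t\|+|\xi_t|\big)\\&\le(1-cp_t)d_t+\theta cp_t\big(\|z_t\|+|\xi_t|\big).\end{aligned}$$

Compare this with the running average

$$q_{t_0}=0,\qquad q_{t+1}=(1-cp_t)q_t+cp_t\big(\|z_t\|+|\xi_t|\big).$$

By induction, $\mathbb Eq_t\le\kappa:=\sup_j\mathbb E(\|z_j\|+|\xi_j|)$, which is finite by (7) and does not depend on $\theta$. Lemma 1, applied to $d_t-\theta q_t$ with $\eta_t=0$, gives $\limsup(d_t-\theta q_t)\le0$ almost surely. By Markov's inequality, for every $\epsilon>0$,

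$$\limsup_t\mathbb P(d_t>2\epsilon)\le\limsup_t\mathbb P(\theta q_t>\epsilon)\le\theta\kappa/\epsilon.$$

Since $\theta$ is arbitrary, $d_t\to0$ in probability, and (7) gives $v_t\xrightarrow{w}N(0,\Sigma_Q)$. Finally, $\|u_t-v_t\|\le2\|H_t\|\|v_t\|$ for large $t$, and this bound tends to zero in probability. Hence $u_t\xrightarrow{w}N(0,\Sigma_Q)$, which proves Theorem 1. □

## References

Z. Benzaid and D. A. Lutz. Asymptotic representation of solutions of perturbed systems of linear difference equations. *Studies in Applied Mathematics*, 77:195–221, 1987.

Vivek Borkar, Shuhang Chen, Adithya Devraj, Ioannis Kontoyiannis, and Sean Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427, 2024.

Rick Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

Václav Fabian. On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics*, 39:1327–1332, 1968.

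Gersende Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM: Probability and Statistics*, 19:60–80, 2015.

Peter Hall and Christopher C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

W. A. Harris and D. A. Lutz. On the asymptotic integration of linear differential systems. *Journal of Mathematical Analysis and Applications*, 48:1–16, 1974.

Tommi Jaakkola, Michael I. Jordan, and Satinder P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6:1185–1201, 1994.

Michael A. Kouritzin and Samira Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. *SIAM Journal on Control and Optimization*, 53:1484–1508, 2015.

Harold J. Kushner and G. George Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.

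Artemy Rubtsov, Sergey Samsonov, Vladimir Ulyanov, and Alexey Naumov. Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323, 2026.

Xinbo Shi, Jing Dong, and Yijie Peng. Sample efficient exploration policy for asynchronous Q-learning. In *Proceedings of the 2025 Winter Simulation Conference*, 2025a.

Xinbo Shi, Jinyang Jiang, Ruihan Zhou, Yijie Peng, and Jing Dong. A deep proactive exploration policy based on asymptotic statistics for asynchronous Q-learning. In *NeurIPS 2025 Workshop MLxOR*, 2025b.

John N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

Shengbo Wang and Zexi Zhang. Central limit theorem for two-time-scale approximate distributionally robust RL. arXiv:2605.08417, 2026.

Yixuan Zhang and Qiaomin Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.

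## A Assumptions

**Assumption 1.** *Every state $s$ has exactly one optimal action $a^*(s)$.*

**Assumption 2.** *The chain of state-action pairs with transition matrix $P^\pi$ is irreducible. In particular, $\lambda(x)>0$ for all $x$.*

**Assumption 3.** *Each weight $w_t(x)$ is positive and $\mathcal F_t$-measurable, and $w_t(x)$ converges almost surely to a constant $w^*(x)\in(0,\infty)$.*

Assumption 3 follows from the first of the three parts of Assumption 3 in Shi et al. [2025b]. It is immediate for constant weights. For the visit-frequency weights $w_t(x)=(1+\#\{j<t:x_j=x\})/(t+1)$, it holds with $w^*=\lambda$ by the ergodic theorem for finite chains.

## B Lemmas, Propositions, and Proofs

**Lemma 1 (Comparison).** *Let $y_t$, $\eta_t$ and $b_t$ be real sequences with $\sum_tb_t=\infty$. If $b_t\in[0,1]$ and $y_{t+1}\le(1-b_t)y_t+b_t\eta_t$ for large $t$, then $\limsup y_t\le\limsup\eta_t$.*

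*Proof.* Take any real $\ell>\limsup\eta_t$. For large $t$,

$$(y_{t+1}-\ell)^+\le(1-b_t)(y_t-\ell)^+\le e^{-b_t}(y_t-\ell)^+.$$

Hence $(y_t-\ell)^+\to0$. □

**Lemma 2 (Contraction).** *Under condition 1 or 2 of Theorem 1, there are deterministic $c>0$ and $t_0\ge1$ such that $\|M_t\|\le1-2cp_t$ for $t\ge t_0$. Moreover, (1) has a unique solution.*

*Proof.* This is the standard row-sum bound. The off-diagonal entries of $A$ are nonnegative, and row $x$ sums to $\frac\alpha2-(1-\gamma)\lambda(x)/w^*(x)<0$. Let $-2c$ be the largest row sum. When $p_t$ is small, $M_t$ has nonnegative entries, so its norm is its largest row sum, $1-2cp_t$.

Every eigenvalue $\mu$ of $A$ then satisfies $|1+p_t\mu|<1$, so $\operatorname{Re}\mu<0$. The eigenvalues of the linear map $U\mapsto AU+UA^\top$ are sums of two eigenvalues of $A$. This map is therefore invertible. □

**Lemma 3 (Averaging).** *Let $f(x,s')$ be scalar- or matrix-valued, and put $\bar f=\sum_{x,s'}\lambda(x)P_x(s')f(x,s')$. Under Assumption 2, there are $\mathcal F_t$-measurable $H_t$ such that, almost surely, $H_t\to0$ and*

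$$p_tf(x_t,s_{t+1})=p_t\bar f+H_{t+1}-H_t+o(p_t).$$

*Proof.* Working entry by entry, we may take $f$ scalar. Set $H_t=p_t\sum_{j<t}(f(x_j,s_{j+1})-\bar f)$. Then

$$H_{t+1}-H_t=p_t\big(f(x_t,s_{t+1})-\bar f\big)+(1-p_t/p_{t+1})H_{t+1}.$$

Since $1-p_t/p_{t+1}=O(1/t)=O(p_t)$, it suffices to show that $H_t\to0$.

By irreducibility, the kernel of $I-P^\pi$ consists of the constants, so its range consists of all functions with $\lambda$-mean zero. Choose $h$ with $(h-P^\pi h)(x)=\sum_{s'}P_x(s')f(x,s')-\bar f$. The variables

$$m_t=f(x_t,s_{t+1})-\bar f+h(x_{t+1})-h(x_t)$$

are bounded and satisfy $\mathbb E[m_t\mid\mathcal F_t]=0$. As $\sum_tp_t^2<\infty$, the series $\sum_tp_tm_t$ converges almost surely. Kronecker's lemma now gives $H_t=p_t\sum_{j<t}m_j+O(p_t)\to0$. □

The proof of Theorem 1 is complete at this point. The same argument also yields two extensions. The second covers exploration policies that are re-optimized during learning, provided that they converge.

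**Proposition 1.** *Theorem 1 remains true after either or both of the following changes.*

1. *Condition 2 is weakened to: $\rho=1$, $\alpha=1/k$, and all eigenvalues of $A$ have negative real part.*
2. *Each action is drawn as $a_t\sim\pi_t(\cdot\mid s_t)$, where $\pi_t$ is determined by the history before that draw and converges almost surely to a deterministic policy $\pi$ satisfying Assumption 2.*

*Proof.* For the first change, the off-diagonal entries of $A$ are nonnegative, so $e^{A\tau}$ has nonnegative entries for $\tau\ge0$. Thus $\phi=\int_0^\infty e^{A\tau}\mathbf 1\,d\tau$ has positive entries, and $A\phi=-\mathbf 1$. For small $p_t$, the matrix $M_t$ is nonnegative and $M_t\phi\le(1-p_t/\max_x\phi(x))\phi$. Lemma 2 therefore holds in the norm $\max_x|u(x)|/\phi(x)$. Run Steps 2–4 in this norm, taking $K>\max_x1/(\phi(x)w^*(x))$ and dividing the $(x,x')$ entry of $U_t$ by $\phi(x)\phi(x')$.

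For the second change, the exploration policy enters the proof only through Lemma 3. There, $\eta_t=\mathbb E[m_t\mid\mathcal F_t]$ need no longer vanish, but

$$|\eta_t|\le\max_x|h(x)|\cdot\mathbb E\Big[\sum_{s,a}|\pi_{t+1}(a\mid s)-\pi(a\mid s)|\ \Big|\ \mathcal F_t\Big].$$

If uniformly bounded variables $Y_t$ tend to zero almost surely, then so does $\mathbb E[Y_t\mid\mathcal F_t]$ [Durrett, 2019, Section 4.6]. Hence $\eta_t\to0$. Subtract $\eta_j$ from the $j$-th summand in the definition of $H_t$. The martingale argument applies to $m_t-\eta_t$, and the additional term $p_t\eta_t$ is $o(p_t)$. □
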